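# The Price of Independent Encoding for the Discrete Memoryless Interference Channel with State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-user discrete memoryless interference channel whose i.i.d. state is available non-causally to both transmitters and to neither receiver, and ask how much rate is lost when two codewords are chosen independently given the state. Within one transmitter, this is the gap between the single-letter regions of simultaneous and superposition encoding introduced by Zhang, Jiang, and Cui. We correct an error in these regions and prove that they differ. For the corrected regions and alphabets of size at most $N$, the largest loss that a user can suffer by switching to simultaneous encoding is $(1+o(1))\log\log N$ bits. Across the two transmitters the price is much higher. There are noiseless channels on which no code achieves more than a fraction $1/2+o(1)$ of the sum rate available with informed receivers or with cooperating transmitters. Relative to informed receivers, $1/2$ is the worst possible fraction for deterministic channels.

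## I. Introduction

Rate splitting is the standard way to handle interference: each transmitter sends a public message, decoded by both receivers, and a private one. Han and Kobayashi [1] encoded the two parts with independent codebooks. Later, Chong, Motani, Garg, and El Gamal [2] showed that superimposing the private codewords on the public ones gives the same region for the interference channel (IC). The analogous two constructions for the broadcast channel were compared in [3].

Gel'fand and Pinsker [4] solved the single-user problem with a state known non-causally at the transmitter. Zhang, Jiang, and Cui [5], [6] combined their method with both forms of rate splitting, called simultaneous encoding and superposition encoding, and left open whether the resulting regions coincide. Kolte, Özgür, and Permuter [7] found the capacity region of an injective deterministic Z-channel with one informed transmitter. In several models it does not matter whether the receivers know the state. Examples are the Gaussian multiple access channel (MAC) with a common additive state [8], and the deterministic single-user channel, private-message broadcast channel, and orthogonal MAC [9]. The same question was raised in [9] for the general deterministic MAC. Losses on a noiseless MAC are known when the transmitters causally observe different states [10].

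In this paper, we ask what it costs to choose two codewords independently given the state. Simultaneous encoding does this inside each transmitter, and every code does it across the two transmitters. For finite alphabets we obtain the following results.

- The regions printed in [5], [6] contain surplus terms and are not achievable in general. They become achievable once these terms are removed (Theorem 1).
- In the corrected single-letter regions, switching one transmitter to simultaneous encoding costs that user at most $\log\log N+5$ bits and the other user nothing, where $N\ge2$ bounds the alphabet sizes (Theorem 2). The leading term is attained on channels where superposition encoding achieves capacity (Theorem 3).
- The two regions, printed or corrected, already differ on a channel with eight states (Theorem 4). This settles the question in [5], [6].
- Across transmitters, a common state can reduce a noiseless channel almost to time sharing, whatever code is used (Theorem 5). This answers the question in [9] in the negative, even when both transmitters know the whole state.

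Theorem 2 builds on the strong functional representation lemma of Li and El Gamal [11] and on their use of it for the single-user Gel'fand-Pinsker channel. The logarithmic term in that lemma is known to be necessary [11], [12], and we borrow from those examples the idea of spreading an information density over many scales. They do not by themselves separate the two regions, because simultaneous encoding lets both auxiliary variables depend arbitrarily on the state.

Section II gives the model and the corrected regions. Section III bounds the two losses, and Section IV concludes.

## II. Channel Model

### A. Notations

All alphabets are finite and logarithms are to base 2. We write $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$. A conditional pmf is chosen arbitrarily where its condition has probability zero. We use the Donsker–Varadhan inequality $\mathsf E_P f\le D(P\|\tilde P)+\log \mathsf E_{\tilde P}2^f$.

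### B. Discrete Memoryless Case

The channel $p(y_1,y_2|x_1,x_2,s)$ is memoryless and $S^n$ is i.i.d. The messages $M_j\in[2^{nR_j}]$ are uniform, and $M_1,M_2,S^n$ are independent. Transmitter $j$ sends a function of $(M_j,S^n)$, and receiver $j$ estimates $M_j$ from $Y_j^n$. The capacity region is the closure of the set of rate pairs attainable with vanishing average error probability.

### C. The Two Rate Regions

Fix a pmf $p(q)p(s)p(u_1,v_1|q,s)p(u_2,v_2|q,s)$ and maps $X_j=F_j(U_j,V_j,S,Q)$. Here $U_j$ carries the public rate $R_{j0}\ge0$ and $V_j$ carries the private rate $R_{jj}\ge0$, with $R_j=R_{j0}+R_{jj}$. Put

$$
\begin{aligned}
J_j(T|T')&=I(T;Y_j|T',Q)-I(T;S|T',Q)\\
&=H(T|T',S,Q)-H(T|T',Y_j,Q).
\end{aligned}\tag{1}
$$

This quantity obeys the chain rule in $T$. *Superposition encoding* at transmitter 1 requires

$$R_{11}\le J_1(V_1|U_1,U_2),\tag{2}$$
$$R_{11}+R_{20}\le J_1(V_1,U_2|U_1),\tag{3}$$
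$$R_{10}+R_{11}\le J_1(U_1,V_1|U_2),\tag{4}$$
$$R_{10}+R_{11}+R_{20}\le J_1(U_1,V_1,U_2).\tag{5}$$

*Simultaneous encoding* at transmitter 1 requires, in addition, $I(U_1;V_1|S,Q)=0$ and

$$R_{10}\le J_1(U_1|V_1,U_2),\tag{6}$$
$$R_{10}+R_{20}\le J_1(U_1,U_2|V_1).\tag{7}$$

An inequality is waived when all rates of user 1 that appear in it are zero, since it then protects no message. The conditions for user 2 are symmetric.

**Definition 1.** Take the closure of the set of admissible pairs $(R_1,R_2)$ over all pmfs and maps. Call it $\mathcal R_1$ if both transmitters use simultaneous encoding, $\mathcal R_2$ if both use superposition encoding, and $\mathcal R_{12}$ if only transmitter 1 uses simultaneous encoding.

Clearly $\mathcal R_1\subseteq\mathcal R_{12}\subseteq\mathcal R_2$. The bounds have the same form as the MAC bounds of [13]. Expanding into entropies shows that the inequalities printed in [5], [6] are (2)–(7), without the waiver, except that $I(U_1;U_2|Q)$ is added to the right side of (2) and $I(V_1;U_2|Q)$ to that of (6). These terms come from treating two correctly decoded codewords as independent, although the state correlates them.

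**Theorem 1.** *Each of the regions printed in Theorems 1 and 2 of [5] contains unachievable rate pairs for some channel. The regions of Definition 1 are achievable for every channel.*

*Proof.* Counterexample: Let $S$ be a fair bit and $Y_1=Y_2=(X_1\oplus X_2,S)$ with binary inputs. Both messages are decoded from the same output, so $R_1+R_2\le1$. Take $X_1,X_2,S$ independent and uniform, and $U_j=(X_j,S)$. Take $V_j$ constant in the first printed theorem and $V_j=X_j$ in the second. Every printed right side then equals 1, so $R_{11}=R_{22}=1$, $R_{10}=R_{20}=0$ is admitted.

Codebook generation: It suffices to achieve $\mathcal R_2$. Draw $q^n$ i.i.d. For each public message, draw a bin of codewords from $p(u_j|q)$ at rate $I(U_j;S|Q)+\epsilon$. For each such codeword and each private message, draw a bin from $p(v_j|u_j,q)$ at rate $I(V_j;S|U_j,Q)+\epsilon$.

Encoding: Use the likelihood encoder [14]. That is, select $u_j^n$ and then $v_j^n$ from their bins, each with probability proportional to the resulting conditional likelihood of $s^n$. Then apply $F_j$ to each symbol.

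Decoding: Receiver 1 looks for the unique own message that has a triple $(u_1^n,v_1^n,u_2^n)$ jointly typical with $(q^n,y_1^n)$. Receiver 2 acts symmetrically.

Analysis of probability of error: By the soft covering lemma [15], a bin whose rate exceeds the corresponding mutual information reproduces the conditional law of $S^n$ up to $o(1)$ in expected total variation. Apply this to the four selections in turn. Up to $o(1)$ in total variation, the selected indices are uniform, the selected codewords and $(q^n,s^n)$ are i.i.d. with the design pmf, and all other codewords are fresh draws from their codebook laws.

Let $T\subseteq\{U_1,V_1,U_2\}$ be the set of wrong codewords in a candidate triple, where a wrong $U_1$ makes $V_1$ wrong. Let $R_T$ be their total message rate. The bin rates of the members of $T$, minus the entropies of their codebook laws, sum to $-H(T|T^c,S,Q)+|T|\epsilon$. Hence the expected number of typical candidates of this kind is at most

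$$2^{n(R_T-H(T|T^c,S,Q)+H(T|T^c,Y_1,Q)+\epsilon')}=2^{n(R_T-J_1(T|T^c)+\epsilon')},$$

where $\epsilon'$ can be made arbitrarily small. The sets $T$ that can cause a message error correspond to the unwaived inequalities among (2)–(5). Each of these contains a positive rate, so all become strict when the rates are scaled down slightly. Finally, fix the codebooks and the encoders' randomness. ∎

## III. Rate Loss of Independent Encoding for the DM Interference Channel with State Information

We first bound the loss of simultaneous encoding from above and from below. We then turn to codewords chosen at different transmitters.

### A. Simultaneous Encoding: Upper Bound on the Loss

**Theorem 2.** *Let $\Delta_j=\log(1+\log\min\{|\mathcal S|,|\mathcal Y_j|\})+4$. If $(R_1,R_2)\in\mathcal R_2$, then*

$$((R_1-\Delta_1)^+,R_2)\in\mathcal R_{12},\qquad ((R_1-\Delta_1)^+,(R_2-\Delta_2)^+)\in\mathcal R_1 .$$

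*Proof.* We convert transmitter 1 by an argument that is valid for either encoding at transmitter 2. Converting both in turn gives the second claim.

Choice of auxiliary variables: By [11, Theorem 1], for a finite pair $(S,V)$ there is a finite $Z$, independent of $S$, such that $V$ is a function of $(S,Z)$ and

$$H(V|Z)\le I(V;S)+\log(1+I(V;S))+4.$$

Apply this for each value of $(Q,U_1)$, and collect the resulting variables, drawn independently, into one $Z$. Then $Z$ is independent of $(Q,S,U_1,U_2,V_2)$ and $V_1=\phi(Q,S,U_1,Z)$. With $I_0=I(V_1;S|U_1,Q)$, Jensen's inequality gives

$$H(V_1|Z,U_1,Q)\le I_0+\log(1+I_0)+4 .$$

Take independent copies $Z_1,\dots,Z_r$ and an independent uniform $\Lambda\in[r]$, and identify $Z$ with $Z_\Lambda$. Define

$$U_1'=(U_1,\Lambda),\qquad V_1'=(Z_1,\dots,Z_r).$$

Then $V_1'$ is independent of $(Q,S,U_1',U_2)$, and $X_1$ is a function of $(U_1',V_1',S,Q)$. The original variables keep their joint law and are independent of $\Lambda$. Thus every $J_j$ that does not involve $V_1'$ is unchanged, including all those of receiver 2.

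Bounds at receiver 1: If $R_1=0$, all of them are waived. Otherwise (5) gives $I_0\le I(U_1,V_1,U_2;S|Q)\le\log|\mathcal Y_1|$, and also $I_0\le\log|\mathcal S|$. Therefore

$$
\begin{aligned}
J_1(V_1'|U_1',U_2)&\ge I(Z;Y_1,U_2|U_1,Q)\\
&\ge I(V_1;Y_1,U_2|U_1,Q)-H(V_1|Z,U_1,Q)\\
&\ge J_1(V_1|U_1,U_2)-\Delta_1 .
\end{aligned}
$$

The last step uses $J_1(V_1|U_1,U_2)=I(V_1;Y_1,U_2|U_1,Q)-I_0$. By the chain rule, each right side of (2)–(5) is $J_1(V_1|U_1,U_2)$ plus a term without $V_1$. So each falls by at most $\Delta_1$.

The new right sides of (6) and (7) are those of (4) and (5) minus $J_1(V_1'|U_2)$ and $J_1(V_1')$, respectively. Both subtracted terms are at most

$$I(V_1';U_2,Y_1,Q)\le I(V_1';Z_\Lambda)=:\epsilon_r .$$

Given $V_1'$, the law of $Z_\Lambda$ is the empirical law of the $r$ copies, so $\epsilon_r\to0$.

Choice of rates: With $d=\Delta_1+\epsilon_r$, set $R_{11}'=(R_{11}-d)^+$ and $R_{10}'=(R_1-d)^+-R_{11}'\in[0,R_{10}]$. Each unwaived inequality among (2)–(5) has its left side reduced by $d$, so it holds with slack $\epsilon_r$. If $R_{10}'>0$, then (4) and (5) are unwaived, and their slack gives (6) and (7). No left side increases at receiver 2. Let $r\to\infty$ and take closures. ∎

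### B. Simultaneous Encoding: Lower Bound on the Loss

We use a memory with stuck cells [16] in which the stuck values depend on the part of the input that causes interference. A private codeword chosen without seeing the public one does not know which values it must match.

Let $S=(K,G)$, where $K\in\{0,\dots,\ell\}$, and $G$ is uniform on a finite set and independent of $K$. For each $a\in\{0,1\}^L$, let $D_a=D_a(G)$ be uniform on $\{0,1\}^\ell$. The inputs are $X_1=(A,X)\in\{0,1\}^L\times\{0,1\}^\ell$ and $X_2=B\in\{0,1\}^L$. Let $W$ consist of the first $K$ bits of $D_A$ followed by the last $\ell-K$ bits of $X$. The outputs are

$$Y_1=(A,W),\qquad Y_2=(A\oplus B,\tilde A),$$

where $\tilde A$ is an erasure symbol with probability $\theta\in(0,1)$ and equals $A$ otherwise. Put $C=\ell-\mathsf EK$ and $\Sigma=(2-\theta)L+C$.

**Lemma 1.** *For this channel, $\mathcal R_2$ is the capacity region, and it is given by*

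$$R_1\le L+C,\qquad R_2\le L,\qquad R_1+R_2\le\Sigma. \tag{8}$$

*Suppose that transmitter 1 uses simultaneous encoding with $(U,V)=(U_1,V_1)$, and that the rates are admissible with $R_2>0$ and $R_1+R_2>\Sigma-C$. Put $\Omega=(Q,U,V,A)$, $\tau=(\Sigma-R_1-R_2)/(1-\theta)$, and $\gamma=(L-R_2)/\theta$. Then*

$$I(\Omega,W;S)\le \mathsf EK+\tau, \tag{9}$$
$$L-H(A|Q)+I(U,A;V,S|Q)\le\tau+\gamma. \tag{10}$$

*Proof.* Capacity region: Take $Q$ and $U_2$ constant, $U_1=A$, $V_1=X_1=(A,W)$, and $V_2=B$. Let $A$, $B$, and the free bits of $W$ be independent and uniform given $S$. With $R_{20}=0$, the constraints are

$$R_{11}\le C,\quad R_1\le L+C,\quad R_2\le L,\quad R_{10}+R_2\le(2-\theta)L.$$

These give (8). Conversely, $A^n$ and $B^n$ are independent given $S^n$, and $(B^n,Y_2^n)$ determines $A^n$. By Fano's inequality, up to $o(n)$,

$$nR_1\le H(A^n|S^n)+nC,$$
$$nR_2\le I(B^n;Y_2^n|S^n)\le n(2-\theta)L-H(A^n|S^n).$$

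Together with the input sizes, this proves (8).

Simultaneous encoding: In the rest of this proof, all quantities are conditioned on $Q$. Define

$$h=H(A|U,S),\qquad \delta=L-H(A)+I(U,A;S),$$
$$\eta=C-H(W|U,A,S)+I(V;S|U,A,W).$$

All three are non-negative. Let $T=(U,U_2,V_2)$, and let $h_b$ be the binary entropy function. We have

$$H(Y_2)\le h_b(\theta)+L+(1-\theta)H(A),\qquad H(Y_2|T,S)=h_b(\theta)+h,$$
$$I(T,Y_2;S)\ge I(U,\tilde A;S)\ge(1-\theta)I(U,A;S).$$

Since $J_2(T)=H(Y_2)-H(Y_2|T,S)-I(T,Y_2;S)$, inequality (5) for user 2 gives

$$R_{10}+R_2\le(2-\theta)L-h-(1-\theta)\delta. \tag{11}$$

Inequality (4) for user 2 gives

$$R_2\le I(B;Y_2|U,S)\le(1-\theta)L+\theta(L-h),$$

so $h\le\gamma$.

By (11) and the hypothesis, $R_{11}>0$, so (3) is in force. The output $Y_1$ is a function of $(Q,U,V,S)$, whence $J_1(U_2|U,V)\le0$ and

$$R_{11}\le J_1(V|U)=H(Y_1|U,S)-I(V;S|U,Y_1)=h+C-\eta .$$

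Adding (11) yields $\eta+(1-\theta)\delta\le(1-\theta)\tau$, and thus $\eta+\delta\le\tau$. Now

$$
\begin{aligned}
I(U,V,A,W;S)&=I(U,A;S)+I(W;S|U,A)+I(V;S|U,A,W)\\
&\le\delta+\mathsf EK+\eta .
\end{aligned}
$$

This proves (9), since $Q$ is independent of $S$. Finally, simultaneous encoding means $I(U;V|S)=0$, so

$$I(U,A;V,S)=I(U,A;S)+I(A;V|U,S)\le I(U,A;S)+h .$$

The left side of (10) is therefore at most $\delta+h\le\tau+\gamma$. ∎

Now let $\ell\ge8$, $L=3\ell$, and $\theta=1/\log\ell$, and let $K$ be uniform on $[\ell]$. Identify $\{0,1\}^L$ with $\mathrm{GF}(2^L)$ through a basis. Let $G=(G_0,G_1)$ be uniform on $\{0,1\}^\ell\times\mathrm{GF}(2^L)$, and let $D_a$ be the modulo-2 sum of $G_0$ and the first $\ell$ bits of $G_1a$.

**Theorem 3.** *For this channel, $(\Sigma-L,L)\in\mathcal R_2$, while every $(R_1,R_2)\in\mathcal R_{12}$ with $R_2>L-\log\ell$ satisfies*

$$R_1+R_2\le\Sigma-(\log\ell-2\log\log\ell-7). \tag{12}$$

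*Proof.* The first claim follows from (8). For the second, it suffices to treat admissible rates with $R_1+R_2>\Sigma-C$, because $C=(\ell-1)/2\ge\log\ell$. Then (9) and (10) hold. We show that a small $\tau$ forces $(\Omega,W)$ both to hide $K$ and to reveal it.

Lower bound on $H(K|\Omega,W)$: Given $(A,W,K)$, the variable $G$ lies in a set of size $2^{4\ell-K}$. Hence $I(\Omega,W;G|K)\ge\mathsf EK$. Splitting (9) by the chain rule gives

$$H(K|\Omega,W)\ge\log\ell-\tau,\qquad H(G|\Omega,W,K)\ge4\ell-\mathsf EK-\tau. \tag{13}$$

An exceptional event: Let $\xi=\{p(G|Q,V,K)>2^{-2\ell}\}$. On $\xi$, the variable $G$ lies in a set determined by $(Q,V,K)$, of size at most $2^{2\ell}\le2^{4\ell-K-\ell}$. Conditioning on whether $\xi$ occurs gives

$$H(G|\Omega,W,K)\le1+4\ell-\mathsf EK-\ell P(\xi).$$

By (13),

$$\ell P(\xi)\le\tau+1. \tag{14}$$

Change of measure: Let $P$ be the law of $(Q,U,V,A,S)$, and let $\tilde P=p(q,v,s)\,2^{-L}p(u|q,a)$. Then $D(P\|\tilde P)$ equals the left side of (10). Define

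$$\Phi=\mathbf 1_{\xi^c}\;2^K\sum_{w}p(w|\Omega),$$

where the sum is over the words $w$ that agree with $D_A(G)$ in their first $K$ bits. Here $\xi$ and $p(w|\omega)$ remain those defined by the true law. We claim that $\mathsf E_{\tilde P}\Phi\le2$.

Fix $(q,v,k)$. Under $\tilde P$, the pair $(A,U)$ is then independent of $G$, and $A$ is uniform. Let

$$\mu(g)=p(g|q,v,k)\,\mathbf 1\{p(g|q,v,k)\le2^{-2\ell}\},$$

let $|\mu|\le1$ be its total mass, and let $\mu_a(d)=\mu\{g:D_a(g)=d\}$. Each $w$ agrees in its first $k$ bits with $2^{\ell-k}$ words $d$. So for fixed $(a,u)$, the mean of $\Phi$ over $G$ is at most $2^\ell\max_d\mu_a(d)$.

For $g\ne g'$ and uniform $A$, we have $D_A(g)=D_A(g')$ with probability at most $2^{-\ell}$. The second-moment computation of the leftover hash lemma [17] gives

$$
\begin{aligned}
\mathsf E_A\sum_d\big(\mu_A(d)-2^{-\ell}|\mu|\big)^2&=\mathsf E_A\sum_d\mu_A(d)^2-2^{-\ell}|\mu|^2\\
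&\le\sum_g\mu(g)^2\le2^{-2\ell}.
\end{aligned}
$$

Thus $\mathsf E_A\max_d\mu_A(d)\le2\cdot2^{-\ell}$, which proves the claim. By the Donsker–Varadhan inequality and (10),

$$\mathsf E_P\log(1+\Phi)\le\tau+\gamma+2. \tag{15}$$

Upper bound on $H(K|\Omega,W)$: Let $\lambda=-\log p(W|\Omega)$, which is a function of $(\Omega,W)$. Outside $\xi$ we have $2^{K-\lambda}\le\Phi$, and $K-\lambda\le\ell$ always. So (14) and (15) give

$$\mathsf E(K-\lambda)^+\le2\tau+\gamma+3 .$$

Since $W$ is a function of $(\Omega,S)$, inequality (9) gives $\mathsf E\lambda=I(W;S|\Omega)\le\mathsf EK+\tau$. Therefore

$$\mathsf E|K-\lambda|=\mathsf E(\lambda-K)+2\,\mathsf E(K-\lambda)^+\le5\tau+2\gamma+6 .$$

An integer variable $\Theta$ satisfies $H(\Theta)\le\log(1+\mathsf E|\Theta|)+3$, by allowing one bit for the sign and comparing $|\Theta|$ with a geometric variable. Taking $\Theta=K-\lfloor\lambda\rfloor$ and using (13), we obtain

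$$\log\ell-\tau\le H(K|\Omega,W)\le\log(5\tau+2\gamma+8)+3 .$$

Put $t=\log\ell\ge3$. The condition on $R_2$ gives $\gamma\le t^2$. If $\tau\le t$, then $5\tau+2\gamma+8\le8t^2$, so $\tau\ge t-2\log t-6$. This bound is trivial if $\tau>t$. Hence $\Sigma-R_1-R_2=(1-1/t)\tau\ge t-2\log t-7$. ∎

**Corollary 1.** *Let $\Gamma(N)$ be the least number such that $(R_1,R_2)\in\mathcal R_2$ implies $((R_1-\Gamma(N))^+,R_2)\in\mathcal R_{12}$ on every channel whose input, output, and state alphabets have size at most $N$. As $N\to\infty$,*

$$\log\log N-2\log\log\log N-O(1)\le\Gamma(N)\le\log\log N+5 .$$

*Proof.* The upper bound is Theorem 2. All alphabets in Theorem 3 have size at most $2^{7\ell}$, so the lower bound follows with $\ell=\lfloor(\log N)/7\rfloor$. ∎

The bound (12) is informative only for large $\ell$, but the separation does not need large alphabets. In Lemma 1, take $L=\ell=1$ and $\theta=1/2$, and let $S=(K,D_0,D_1)$ consist of three independent fair bits.

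**Theorem 4.** *For this eight-state channel, $(1,1)$ belongs to $\mathcal R_2$ but not to $\mathcal R_{12}$, and hence not to $\mathcal R_1$.*

*Proof.* Here $C=1/2$ and $\Sigma=2$, so $(1,1)$ satisfies (8). If $(1,1)\in\mathcal R_{12}$, there is a sequence of distributions satisfying (9) and (10) with $\tau,\gamma\to0$. Define four distinct pmfs on the states $s=(k,d_0,d_1)$ by

$$\nu_{a,w}(s)=2^kp(s)\,\mathbf 1\{k=0\text{ or }d_a=w\}.$$

By (9),

$$\mathsf E\,D\big(p_{S|\Omega,W}\,\|\,\nu_{A,W}\big)=I(\Omega,W;S)-\mathsf EK\to0. \tag{16}$$

Fix a value $\omega$ of $\Omega$. If both values of $W$ can occur, their posteriors on $S$ have disjoint supports, because $W$ is a function of $(\Omega,S)$. But $\nu_{a,0}$ and $\nu_{a,1}$ are at total variation distance $1/2$. So at most one $w$ has its posterior at distance less than $1/4$ from $\nu_{a,w}$. By (16) and Pinsker's inequality, $W$ takes that value with probability tending to 1. Thus $H(W|\Omega)\to0$, and (10) gives

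$$I(U,A,W;S|V,Q)\le I(U,A;V,S|Q)+H(W|\Omega)\to0 .$$

It follows that $p_{S|Q,V}$ also approaches $\nu_{A,W}$ in mean total variation. The four pmfs are distinct, so $H(A|Q,V)\to0$. However, (10) gives $H(A|Q,V)\ge1-\tau-\gamma$, a contradiction. ∎

### C. Encoding at Separate Transmitters

The loss in Theorem 2 is small because the map $F_1$ sees both auxiliary symbols and can adapt one to the other. Between the transmitters there is no such map.

**Theorem 5.** *(a) Suppose that $Y_1$ and $Y_2$ are functions of $(X_1,X_2,S)$. If $(R_1,R_2)$ is achievable when the receivers also know $S^n$, then $(R_1/2,R_2/2)$ lies in the capacity region when they do not.*

*(b) Let $m\ge2$, let $S$ be a uniformly random bijection from $[m]\times[m]$ to $[m^2]$, and let $Y_1=Y_2=S(X_1,X_2)$. The pair $(\log m,\log m)$ is achievable if the receivers know the state or if the transmitters share their messages. In the model of Section II, the sum capacity satisfies*

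$$\log m\le C_{\rm sum}\le\log m+\log\log m+5 .$$

*Proof.* Part (a): Let $C_1=\mathsf E\max_{x_2}\log|\{y_1(x_1,x_2,S):x_1\in\mathcal X_1\}|$. With informed receivers,

$$nR_1\le H(Y_1^n|S^n,M_2)+o(n)\le nC_1+o(n).$$

With uninformed receivers, let transmitter 2 send the maximizing $x_2$, and make $Y_1$ uniform on the corresponding set. Gel'fand-Pinsker coding with auxiliary variable $Y_1$ achieves $H(Y_1|S)=C_1$, as in [9]. Time sharing with the symmetric scheme proves (a).

Achievability in (b): Informed receivers invert $S$. Cooperating transmitters send the preimage of any desired output. The lower bound on $C_{\rm sum}$ is $C_1=\log m$.

Copies of the messages: Fix a code and an integer $1\le k<m$. Draw one state sequence and $2k$ independent messages $M_1^a,M_2^b$, where $a,b\in[k]$. Let $\mathbf M$ be the collection of these messages, and $\mathbf X$ the collection of their codewords $X_1^a,X_2^b$. Let $Y^{ab}$ be the output sequence for $M^{ab}=(M_1^a,M_2^b)$.

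Call $(i,a,b)$ *isolated* if $X_{1i}^a\ne X_{1i}^{a'}$ for all $a'\ne a$ and $X_{2i}^b\ne X_{2i}^{b'}$ for all $b'\ne b$. Let $T^{ab}$ be $Y^{ab}$ with its isolated entries replaced by a blank, and let $O^{ab}$ list the omitted entries. Both messages are decoded from the common output, so

$$n(R_1+R_2)\le I(M^{ab};T^{ab})+I(M^{ab};O^{ab}|T^{ab})+o(n). \tag{17}$$

Entries that are not isolated: Condition on $S^n$ and the other $2k-2$ messages, which are jointly independent of $M^{ab}$. View $S_i$ as an $m\times m$ array. Each symbol of $T^{ab}$ is then blank, or lies in one of at most $k-1$ known rows or $k-1$ known columns. Hence

$$I(M^{ab};T^{ab})\le n\log(2(k-1)m+1)\le n\log(2km). \tag{18}$$

Isolated entries: Let $f\le nk^2$ be the number of isolated triples, and let $\mathbf T,\mathbf O$ collect all the $T^{ab},O^{ab}$. Then

$$\sum_{a,b}I(M^{ab};O^{ab}|T^{ab})\le(\mathsf Ef)\log m^2-H(\mathbf O|\mathbf T,\mathbf M,\mathbf X). \tag{19}$$

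Let $\tilde P$ be the law in which $S^n$ and $(\mathbf M,\mathbf X)$ keep their marginals but are independent, with the outputs still computed by the channel. The divergence of the true law from $\tilde P$ is

$$I(S^n;\mathbf M,\mathbf X)=I(S^n;\mathbf X|\mathbf M)\le2kn\log m .$$

An isolated triple reads a cell of $S_i$ that no other pair $(a',b')$ reads, and at most $k^2$ cells are read at time $i$. So under $\tilde P$, given $(\mathbf T,\mathbf M,\mathbf X)$, each value of $\mathbf O$ has probability at most $(m^2-k^2)^{-f}$. By data processing and the chain rule, the conditional divergence of $\mathbf O$ given $(\mathbf T,\mathbf M,\mathbf X)$ is also at most $2kn\log m$. Therefore

$$H(\mathbf O|\mathbf T,\mathbf M,\mathbf X)\ge(\mathsf Ef)\log(m^2-k^2)-2kn\log m. \tag{20}$$

Average (17) over $(a,b)$, insert (18)–(20), and let $n\to\infty$ to get

$$R_1+R_2\le\log(2km)+\frac2k\log m+\log\frac{m^2}{m^2-k^2}.$$

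For $k=\lceil\log m\rceil$ we have $k\le2\log m$ and $k^2\le m^2/2$. The three terms are then at most $\log m+\log\log m+2$, $2$, and $1$. ∎

*Remark 1.* The proof of (9) and (10) uses only (3) for user 1 and (4), (5) for user 2, which are printed correctly in [5]. The superposition distribution in Lemma 1 has $X_j=V_j$ and needs no waiver. Thus Theorems 3 and 4 also separate the two regions as printed, after the union over distributions and closure.

*Remark 2.* Theorems 2–4 compare single-letter regions. Applying Theorem 2 to blocks of $n$ channel uses shows that $n$-letter simultaneous encoding comes within $O((\log n)/n)$ per use of every point of $\mathcal R_2$. The loss in Theorem 5(b) holds for all codes and cannot be removed in this way.

## IV. Conclusion

With non-causal state information at the transmitters only, simultaneous encoding and superposition encoding are not equivalent. For the corrected single-letter regions and alphabets of size at most $N$, the worst loss from switching one transmitter is $(1+o(1))\log\log N$. Encoding at separate transmitters can cost asymptotically half of the sum rate on a noiseless channel, although informed receivers would remove that loss entirely.
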